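# Two-View Learning with an Unknown Feature Split: Exclusive-Or Is the Only Obstruction for Sufficient, Conditionally Independent Views

Claude

*Autonomous unpublished manuscript*

Coregularized multiple kernel learning selects the kernels of two views from data, whereas the theory that explains large savings in labels takes the views as given. We study binary labels for which an unknown partition of $p$ features yields two views that each determine the label and are independent given it. One input distribution can admit exponentially many such labels. We prove that all of them are exclusive-ors of at most $2p$ prime labels, and that every nonprime label comes from one of two explicit four-block models. We then prove a finite-sample theorem for an arbitrary supervised learner of the views. If the views are quantitatively far from this exclusive-or structure, $O(\ln p/\varepsilon)$ labeled samples give error $\varepsilon$. The complexity of the learner, in particular the Rademacher chaos complexity of a kernel class, affects only the number of unlabeled samples. The label bound is optimal, and without the extra condition order $p/\varepsilon$ labels can be necessary. Our learner is not computationally efficient.

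## 1. Introduction

Unlabeled data are especially useful when the features form two views that each determine the label and are independent given it [1]. If these views are known, almost no labels are needed [2]. Most data sets, however, come with a single list of features, and several methods try to find a split automatically [3–5].

Coregularized multiple kernel learning, studied by Wu and Hu [6], raises the same question. Both of its kernels act on the same input and both are learned. When the candidate kernels use different subsets of the features, learning the kernels includes learning the views. In the bound of [6], the complexity of the kernel classes is charged to the labeled sample, and the gain from unlabeled data vanishes when the two classes and their regularization parameters coincide. We ask how many labels it really costs not to know the views.

Trying every split of $p$ features costs order $p/\varepsilon$ labels. This cannot be improved in general, but we show that there is only one reason. For binary labels with sufficient, conditionally independent views, all but $2p$ of the possible labels are exclusive-ors of other such labels. If the views are quantitatively far from this structure, the cost falls to order $\ln p/\varepsilon$, whatever hypothesis class is used within the views. This holds, for example, when in one view any two complementary groups of features have class-conditional maximal correlation bounded away from one. For kernel classes that separate each view with a margin, polynomially many unlabeled samples suffice. All results concern sample size, not running time.

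Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 states the results, which are proved in Section 5. Section 6 compares them with existing bounds, and Section 7 concludes.

## 2. Notations and Definitions

We use the following conventions. All sets and maps are assumed measurable.

- (i) The input space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, with $p\ge2$ and arbitrary factors. For $S\subseteq\{1,\dots,p\}$, $\bar S$ is its complement, and $(x_S,z_{\bar S})$ is the point that equals $x$ on $S$ and $z$ elsewhere.
- (ii) A *bit* is a function $\mathcal X\to\{\pm1\}$. A bit *on $S$* depends only on $x_S$. The exclusive-or of bits is their product.
- (iii) The input distribution is $P$, the label is a bit $Y$, and $\operatorname{err}(h)=P(h\ne Y)$. There are $m$ labeled and $u$ unlabeled independent samples.
- (iv) For a measure $\nu$, we write $\nu\psi=\int\psi\,d\nu$. The marginal on $S$ is $\nu_S$, and the restriction to an event $E$ is $\nu|_E$.
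- (v) The distance from a bit $a$ to the functions of a bit $f$ is
$$\operatorname{dist}_\nu(a,f)=\min_{h\in\{\pm1,\pm f\}}\nu(a\ne h)=\sum_y\min_s\nu(a=s,\ f=y).$$
- (vi) Making the two sides of a split independent given $f$ produces
$$\nu^{S,f}=\sum_y\nu(f=y)\ \nu(\cdot\mid f=y)_S\otimes\nu(\cdot\mid f=y)_{\bar S}.$$
- (vii) The letter $L$ denotes absolute constants.

**Definition 1 (Views).** The sets $(S,\bar S)$ are *views* for $Y$ if $Y$ almost surely equals a bit on $S$ and a bit on $\bar S$, and $P=P^{S,Y}$. A *two-view label* of $P$ is a bit that has views and is not almost surely constant. Labels are counted up to sign and null sets. A partition $(S_1,S_2,S_3)$ gives *three views* if each part determines $Y$ and the parts are mutually independent given $Y$.

**Definition 2 (Regrouping).** A *regrouping* of the views $(S,\bar S)$ consists of partitions $S=A\cup B$ and $\bar S=C\cup D$, with bits $a,b,c,d$ on $A,B,C,D$. Its *size* is $\min\{\operatorname{dist}_P(a,Y),\operatorname{dist}_P(c,Y)\}$. Its *defect* relative to a family $\mathcal T$ of events is
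$$P(ab\ne Y)+P(cd\ne Y)+\sup_{E\in\mathcal T}\big|P(E)-P^{A\cup C,\,ac}(E)\big|.\tag{1}$$
The last term is zero if $\mathcal T$ is empty.

A small defect means that $Y$ is nearly an exclusive-or in both views, and that $(A\cup C,B\cup D)$ looks like a pair of views for the new label $ac$.

**Definition 3 (Composite, Prime, Rigid).** The views are *composite* if some regrouping has positive size and zero defect relative to all events. A two-view label is *prime* if it has views that are not composite. The views are *$(\zeta,\mathcal T)$-rigid* if the defect of every regrouping is at least $\zeta$ times its size.

**Remark 1.** Rigidity can be checked within one view. Suppose that, for each class $y$ and each $A\subseteq S$, any function of $x_A$ and any function of $x_{S\setminus A}$ have correlation at most $\rho<1$ under $P_y=P(\cdot\mid Y=y)$. Then
$$4P_y(ab\ne y)\ge\operatorname{Var}_y(a-yb)\ge(1-\rho^2)\operatorname{Var}_y(a)\ge2(1-\rho^2)\min_sP_y(a=s).$$
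Hence the views are $((1-\rho^2)/2,\emptyset)$-rigid, with no further condition on the other view. Enlarging $\mathcal T$ weakens the assumption. On a finite $\mathcal X$, all noncomposite views are rigid for some $\zeta>0$ and some $\mathcal T$.

**Definition 4 (Base Learner).** A base learner maps a set $S$ and a labeled sample to a bit on $S$. It *learns the views with sample size $M$* if, for each true view, $M(\beta,\delta)$ labeled samples give error at most $\beta$ with probability at least $1-\delta$.

**Definition 5 (Rademacher Chaos Complexity)** [7]. For a kernel class $\mathcal K$, points $x^1,\dots,x^n$ and independent random signs $\sigma_i$,
$$\mathcal U_n(\mathcal K)=E_\sigma\sup_{K\in\mathcal K}\frac1n\sum_{i<j}\sigma_i\sigma_jK(x^i,x^j).$$

The following standard fact says that bits agreeing across the views are nearly functions of the label.

**Lemma 1.** *Suppose $\nu=\nu^{S,f}$. If $a$ is a bit on one side of the split and $a'$ is a bit on the other, then $\operatorname{dist}_\nu(a,f)\le\nu(a\ne a')$.*

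*Proof.* Given $f=y$ the two bits are independent, so they differ with probability at least $\min_s\nu(a=s\mid f=y)$. Average over $y$. □

## 3. Related Work

Blum and Mitchell [1] introduced cotraining and the conditional independence assumption. For known views, Balcan and Blum [2] showed that unlabeled data then make the number of labels independent of the VC dimension. Rosenberg and Bartlett [8] bounded the Rademacher complexity of coregularized classes with two fixed kernels.

Ying and Campbell [7] analyzed supervised kernel learning through $\mathcal U_m$. For functions of norm at most $R$ and kernels bounded by $\kappa^2$, the complexity term has order
$$R\sqrt{(\mathcal U_m(\mathcal K)+\kappa^2)/m}.\tag{2}$$
Wu and Hu [6] combined [7] and [8]. They subtract under the square root a disagreement term, minimized over all pairs of kernels.

Unknown splits were studied empirically by Nigam and Ghani [3], Du, Ling and Zhou [4], and Chen, Weinberger and Chen [5]. Jaffe et al. [9] recover unknown groups of binary predictors from covariances, assuming a two-layer latent model. Steinhardt and Liang [10] estimate risks without labels from three given views and a loss that decomposes over them. We allow two unknown views and arbitrary classifiers within them.

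**Remark 2.** Two ingredients of our proofs come from elsewhere.

1. The division into a few uncrossed splits and highly structured crossing splits follows the decomposition theory of Cunningham and Edmonds [11]. What has to be proved here is that statistical views obey such a division, even when independence is verified only approximately and only against simple tests. The two models in Theorem 1 parallel the GHZ and W classes of quantum states [12].
2. Running a learner on all labelings of an unlabeled sample is the reduction of Hopkins et al. [13].

## 4. Generalization Bounds

The first theorem describes all labels that are compatible with an input distribution.

**Theorem 1.** *Let $P$ be any distribution on $\mathcal X$.*

1. *There are at most $2p$ prime labels.*
2. *Suppose the views of a two-view label are composite, and take a regrouping that shows this. Given $(a,b,c,d)$, the four blocks are independent, and the law of each block depends only on its own bit. Moreover, one of the following holds.*
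   - *Parity model: $(a,b,c,d)$ has the law of four independent nonconstant signs conditioned on $abcd=1$.*
   - *One-hot model: $(a,b,c,d)$ takes exactly the four values obtained from one fixed sign vector by flipping one entry.*
3. *Every two-view label with views $(S,\bar S)$ is a product of prime labels. The factors have views that form a partition of $S$.*

The second theorem is the main result. It needs no knowledge of $P$ or of the split.

**Theorem 2.** *There is an absolute constant $L$ with the following property. Let $\varepsilon,\delta,\zeta\in(0,1]$, let $\mathcal T$ be a finite, possibly empty, family of events, and put $\beta=(\zeta\varepsilon/p)^L$. From these data and any base learner one can construct a semisupervised learner with the following guarantee.*

*Suppose that $Y$ has $(\zeta,\mathcal T)$-rigid views, that the base learner learns them with sample size $M$, and that*
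$$u\ge\beta^{-3}\big(M(\beta,\delta/9)+\ln(2+|\mathcal T|)+\ln(1/\delta)\big).\tag{3}$$
*Then, with probability at least $1-\delta$, the output $\hat h$ satisfies*
$$\operatorname{err}(\hat h)\le\varepsilon+\frac{L\ln(p/\delta)}{m}.\tag{4}$$
*The labels are used only to choose from a list of at most $4p+2$ classifiers.*

*The same conclusion holds with $\zeta=1$, and without rigidity, if $Y$ has three views that the base learner learns with sample size $M$.*

**Corollary 1.** *For each $S$, let $\mathcal K_S$ be a class of kernels on the features in $S$. Assume $K(x,x)\le\kappa^2$, and $\mathcal U_n(\mathcal K_S)\le U\ln(en)$ on every sample. Suppose that $Y$ has unknown $(\zeta,\emptyset)$-rigid views. Suppose also that, for each view $S$, some $K\in\mathcal K_S$ and some $F$ with $\|F\|_K\le R$ satisfy $YF\ge1$ almost surely. Then (4) holds with a number of unlabeled samples polynomial in $R,U,\kappa,p,1/\zeta,1/\varepsilon$ and $\ln(1/\delta)$.*

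**Corollary 2.** *Suppose $P$ is known and $Y$ is a product of at most $r$ prime labels, where $1\le r\le p$. Choose a signed product of fewest prime labels that fits the labeled sample. With probability at least $1-\delta$, its error is at most*
$$\frac{r\ln(2ep/r)+\ln(2/\delta)}{m}.$$

The next theorem shows that the label bounds cannot be improved and that rigidity cannot be dropped.

**Theorem 3.** *Let $p\ge4$. For each statement below there is a distribution $P$ such that the statement holds for every learner, even one that knows $P$.*

1. *Let $k=\lfloor\log_2(p/2)\rfloor$ and $m\ge k$. Some label with $(1,\emptyset)$-rigid views forces expected error at least $k/(8m)$.*
2. *Let $m\ge p$. Some two-view label forces expected error at least $(p-2)/(8m)$.*
3. *Let $1\le r<p/2$. To reach error below $1/4$ with probability $1/2$, for all two-view labels that are products of $r$ primes, one needs $m\ge\log_2\binom pr-1$.*

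*In the first two statements the label is an affine function of each view.*

## 5. Proofs

One argument yields both Theorems 1 and 2. Fix a product set $\Omega\subseteq\mathcal X$, a distribution $Q$ on $\Omega$, a class $\mathcal H$ of bits, and numbers
$$0<\varepsilon\le1,\qquad\theta=10^{-4}(\varepsilon/p)^3,\qquad0\le\eta\le\theta.$$
For Theorem 1 we shall take $Q=P$ and $\eta=0$. For Theorem 2, $Q$ will be an empirical distribution.

**Tests.** A *restriction* is a bit $x\mapsto h(x_J,z_{\bar J})$ with $h\in\mathcal H$, $z\in\Omega$ and $J$ arbitrary. A *test of order $\ell$* is a $\{0,1\}$-valued function of at most $\ell$ restrictions. Bits of order $\ell$ are defined in the same way. Since $\Omega$ is a product, fixing coordinates of a test at values from $\Omega$ gives a test of the same order.

**Models.** A *model* is a tuple $\mathsf M=(S,f,g,\mu)$ such that:

- $f,g\in\mathcal H$ are bits on $S$ and $\bar S$, respectively;
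- $\mu$ is a distribution on $\Omega$ with $\mu(f\ne g)=0$ and $\mu=\mu^{S,f}$;
- $|\mu\psi-Q\psi|\le\eta$ for all tests $\psi$ of order 20.

We write $\mu_y=\mu(\cdot\mid f=y)$. By Lemma 1, bits $a,a'$ of order 10 on opposite views of a model satisfy
$$\operatorname{dist}_Q(a,f)\le Q(a\ne a')+2\eta.\tag{5}$$

**Crossing.** Let $J$ be a view of $\mathsf M$. To *redraw* $J$, take $x\sim\mu$ and replace $x_J$ by an independent draw from $(\mu_{f(x)})_J$. The result $\tilde x$ has the same label, and $(x,\tilde x)$ is exchangeable. The *influence* of $J$ on a bit $h$ is
$$I_\mu(J,h)=\Pr[h(x)\ne h(\tilde x)]\le2\operatorname{dist}_\mu(h,f).\tag{6}$$
A model $\mathsf M'=(T,f',g',\mu')$ *crosses* $\mathsf M$ if both $I_\mu(S,f')>\theta$ and $I_\mu(\bar S,f')>\theta$.

A family of models is *separated* if their bits $f$ are at $Q$-distance at least $\varepsilon$ from the constants, from one another, and from one another's negatives.

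Lemmas 2 and 3 show that there are few uncrossed models. Lemmas 4 and 5 show that a crossing forces an exclusive-or. Lemma 6 connects the sample to the population.

Put $\tau=60\theta/\varepsilon$. Call a set $F$ of features *free* if $|Q\psi-(Q_F\otimes Q_{\bar F})\psi|\le\tau$ for all tests of order 2.

**Lemma 2.** *If two separated models do not cross in either direction, then some view of the first and some view of the second have a free intersection.*

*Proof.* Choose views $J$ of $\mathsf M$ and $J'$ of $\mathsf M'$ with $I_\mu(J,f')\le\theta$ and $I_{\mu'}(J',f)\le\theta$. Let $F=J\cap J'$.

Since $\operatorname{dist}_Q(f,f')\ge\varepsilon$, there is a sign $y'$ for which both events $E_y=\{f=y,f'=y'\}$ have $Q$-probability at least $\varepsilon/2$. Thus $\mu(E_y)\ge\varepsilon/4$. Put $\lambda=(\mu'_{y'})_F$. For a test $\psi$ of order 2, let
$$\bar\psi(x)=\int\psi(z_F,x_{\bar F})\,d\lambda(z_F).$$
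This is an average of tests of order 2.

Suppose first that $\psi$ depends only on $J$. Redrawing $J$ under $\mu$ changes membership in $E_y$ with probability at most $\theta$. Comparing $E[\phi(\tilde x)1_{E_y}(\tilde x)]$ with $E[\phi(\tilde x)1_{E_y}(x)]$ therefore gives
$$|\mu(\phi1_{E_y})-\mu(E_y)\,\mu_y\phi|\le\theta,\qquad\phi\in\{\psi,\bar\psi\}.$$
Redrawing $J'$ under $\mu'$ affects $\psi$ only through $F$, so the same comparison gives
$$|\mu'(\psi1_{E_y})-\mu'(\bar\psi1_{E_y})|\le\theta.$$
The measures $\mu$ and $\mu'$ differ by at most $2\eta$ on these functions. Hence
$$|\mu_y\psi-\mu_y\bar\psi|\le4(3\theta+4\eta)/\varepsilon\le28\theta/\varepsilon.$$

Because $\mu_y$ is a product across $J$, fixing $x_{\bar J}$ extends this bound to every test of order 2. Averaging over $y$ and returning to $Q$ gives
$$|Q\psi-(\lambda\otimes Q_{\bar F})\psi|\le30\theta/\varepsilon.$$
In particular, $Q_F$ and $\lambda$ differ by at most $30\theta/\varepsilon$ on tests of order 2 that depend only on $F$. Replacing $\lambda$ by $Q_F$ proves the claim. □

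**Lemma 3.** *A separated family in which no model crosses another has at most $2p$ members.*

*Proof.* Consider the atoms $G$ of the Boolean algebra generated by the free sets, and put $Q^*=\bigotimes_GQ_G$. The atoms are obtained in fewer than $p$ steps, each of which cuts one current part by a free set. Each step changes the expectation of a test of order 2 by at most $\tau$, as one sees by fixing the other parts. So $Q$ and $Q^*$ differ by at most $p\tau$ on such tests.

We assign an atom to each model $(S,f,g,\mu)$ of the family. We have
$$Q^*(f\ne g)\le p\tau+\eta\le61p\theta/\varepsilon,\qquad\min_sQ^*(f=s)\ge\varepsilon/2.$$
Two independent draws from $Q^*$ thus give different values of $f$ with probability at least $\varepsilon/2$. Pass from one draw to the other one atom at a time. It follows that, for some atom $G$, resampling $G$ changes $f$ with probability at least $\varepsilon/(2p)$. Assign this $G$ to the model.

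For $z\sim Q^*$, put $f_z(x)=f(x_G,z_{\bar G})$ and $g_z(x)=g(x_G,z_{\bar G})$, and let
$$q(z)=\min_sQ(f_z=s),\qquad e(z)=Q(f_z\ne g_z).$$
Then $Eq\ge\varepsilon/(4p)$ and $Ee\le61p\theta/\varepsilon$. Since $q\le1/2$, the event $q\ge\varepsilon/(8p)$ has probability at least $\varepsilon/(4p)$. Hence some $z$ satisfies
$$q(z)\ge\frac{\varepsilon}{8p},\qquad e(z)+2\eta\le\frac{244p^2\theta}{\varepsilon^2}+2\eta\le\frac{\varepsilon}{40p}.$$

Both $f_z$ and $g_z$ are nonconstant, so $S$ cuts $G$ into two nonempty parts. By (5), $f_z$ is within $\varepsilon/(40p)$ of $f$ or $-f$. If another model of the family induced the same bipartition of $G$, then (5) would also place $f_z$ within $\varepsilon/(40p)$ of $f'$ or $-f'$. This would contradict separation.

Models assigned to the same atom $G$ therefore induce distinct proper bipartitions of $G$. For any two of them, Lemma 2 gives a free set $J\cap J'$. This set is a union of atoms and does not contain $G$, so it is disjoint from $G$. Thus any two of the bipartitions have a pair of disjoint sides.

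Fix an element of $G$, and take from each bipartition the side that avoids it. These sides are pairwise nested or disjoint, so there are fewer than $2|G|$ of them. Summing over the atoms proves the lemma. □

In the next two lemmas, $\iota(t)$ denotes a function $L\theta^{-L}t^{1/L}$. The absolute constant $L$ is enlarged a bounded number of times. A quantity is *negligible* if it is at most $\iota(\eta)$. When $\eta=0$, negligible means zero.

A random point $W\in\Omega$ is *typical of order $\ell$ on an event $E$* if
$$\Pr[E,\ \psi(W)=1]\le\iota(Q\psi+\eta)$$
for every test $\psi$ of order $\ell$. We omit $E$ when its complement has negligible probability. At a typical point of order at least 2, the two bits of any fixed model agree, except with negligible probability.

**Lemma 4.** *Let $(S,f,g,\mu)$ be a model, and let $U,V$ be typical of order $\ell+1\le20$. Suppose that the law of $(U_S,V_{\bar S})$ is at most $L\theta^{-L}$ times a probability measure that is a product across $S$. Then the $S$-splice $(U_S,V_{\bar S})$ is typical of order $\ell$ on the event $f(U)=g(V)$.*

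*Proof.* Fix a test $\psi$ of order $\ell$, and let $E=\{f=g,\ \psi=1\}$. Then
$$(\mu_S\otimes\mu_{\bar S})(E)=\sum_y\mu(f=y)^2\mu_y\psi\le Q\psi+\eta.$$
Let $\pi$ be the probability of $E$ under the product of the laws of $U_S$ and $V_{\bar S}$. The sections of $E$ are tests of order $\ell+1$. Apply typicality to one side and then to the other, using the concavity of $\iota$ each time. This gives $\pi\le\iota(Q\psi+\eta)$.

It remains to remove the independence. Let $r\le L\theta^{-L}$ be the density of $(U_S,V_{\bar S})$ with respect to the product measure in the hypothesis, and let $r_1,r_2$ be its marginal densities. For $t>0$, each of the events $r_1(U_S)<t$ and $r_2(V_{\bar S})<t$ has probability at most $t$. Outside them, $r\le L\theta^{-L}t^{-2}r_1r_2$. Hence
$$\Pr[(U_S,V_{\bar S})\in E]\le2t+L\theta^{-L}t^{-2}\pi.$$
Take $t=\pi^{1/3}$, or let $t\to0$ if $\pi=0$. □

**Lemma 5.** *There is an absolute constant $L\ge1$ such that the following holds whenever $\xi=L\theta^{-L}\eta^{1/L}\le\theta/4$. Suppose $(T,f',g',\mu')$ crosses $(S,f,g,\mu)$, and put*
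$$A=S\cap T,\quad B=S\cap\bar T,\quad C=\bar S\cap T,\quad D=\bar S\cap\bar T.$$

1. *There are bits $a,b,c,d$ of order 4 on $A,B,C,D$ with*
$$Q(ab\ne f),\ \ Q(cd\ne f),\ \ Q(ac\ne f')\ \le\ \xi,$$
$$\operatorname{dist}_Q(a,f),\ \ \operatorname{dist}_Q(c,f)\ \ge\ \theta/2-\xi.$$
2. *There is no partition $\bar S=S_2\cup S_3$ such that, under $\mu$, the two parts are independent given $f$ and each carries a bit of $\mathcal H$ equal to $f$ almost surely.*

*Proof.* All identities between random quantities below hold outside an event of negligible probability.

*Step 1: three sources.* We use three independent sources.

- The pair $(v^+,v^-)$ is obtained by redrawing $S$ under $\mu$ and conditioning on $f'(v^s)=s$ for both signs $s$.
- The pair $(w^+,w^-)$ is obtained in the same way by redrawing $\bar S$.
- The point $x$ has law $\mu$.

By exchangeability, each conditioning event has probability above $\theta/2$. So all five points are typical of order 20. The points $v^\pm$ share their block $v_C$, and the points $w^\pm$ share their block $w_B$.

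We check the density hypothesis of Lemma 4 once for all splices. A sum of $k$ product probability measures is at most $k^2$ times the product of the averaged marginals. Before conditioning, each source is a mixture of two products across $S$. Hence the joint law of all $S$-parts and all $\bar S$-parts of the sources is at most $L\theta^{-2}$ times a product. This covers every $S$-splice.

In each $T$-splice below, the two sides use different sources, so they are independent when the superscripts are fixed. Random superscripts take boundedly many values and cost only a constant factor, both in the density bound and in typicality. No point needs more than three successive splices, so the order of typicality stays at least 17.

*Step 2: flipping both labels.* Write points in the block order $A,B,C,D$. The $T$-splices of $v^s$ and $w^s$,
$$z^s=(v^s_A,\ w_B,\ v_C,\ w^s_D),$$
are typical and satisfy $f'(z^s)=g'(z^s)=s$.

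The $S$-splice of $z^+$ and $z^-$ is $(v^+_A,w_B,v_C,w^-_D)$. At this point $f'=+1$ and $g'=-1$. By Lemma 4 it is typical on the event $f(z^+)=g(z^-)$, so that event has negligible probability. With $\alpha=f(z^+)$ we obtain
$$f(z^s)=g(z^s)=\alpha s.\tag{7}$$

This proves part 2. If the partition existed, redrawing one of its parts, say $S_2$, would change $f'$ with probability above $\theta/2$. Steps 1 and 2 remain valid when $w^\pm$ are built by redrawing only $S_2$. Then $z^+$ and $z^-$ coincide on $S_3$. The bit on $S_3$ agrees with $f$ at both of these typical points, so $f(z^+)=f(z^-)$. This contradicts (7).

*Step 3: reading a bit from each block.* Put $y=f(x)$, $y'=f'(x)$ and $a=f'(x_A,v_C)$. We form five typical points in turn. In each row the labels of the two parents match, by Step 2 and the preceding rows. The last column is the identity $f=g$ or $f'=g'$ at the new point.

| Point | Construction | Identity |
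|---|---|---|
| $W_1=(x_A,x_B,v_C,w_D^{\alpha y})$ | $S$-splice of $x$, $z^{\alpha y}$ | $a=g'(x_B,w_D^{\alpha y})$ |
| $W_2=(v_A^a,x_B,v_C,w_D^{\alpha y})$ | $T$-splice of $z^a$, $W_1$ | $f(v_A^a,x_B)=y$ |
| $W_3=(x_A,w_B,v_C,w_D^a)$ | $T$-splice of $W_1$, $z^a$ | $f(x_A,w_B)=\alpha a$ |
| $W_4=(x_A,w_B,x_C,w_D^{y'})$ | $T$-splice of $x$, $z^{y'}$ | $\alpha a=g(x_C,w_D^{y'})$ |
| $W_5=(v_A^a,w_B,x_C,w_D^{y'})$ | $S$-splice of $z^a$, $W_4$ | $f'(v_A^a,x_C)=y'$ |

Fix $v^\pm$, $w^\pm$ and $x_B$. The first two identities say that each of $a$ and $y$ determines the other. So all their solutions $(a,y)\in\{\pm1\}^2$ have the same product. Call it $b(x_B)$, and set it to $1$ if there is no solution. Then $b$ is a bit of order 4, and $y=ab$. In the same way, the last two identities give a bit $c$ of order 4 on $C$ with $y'=ac$.

The points $z^\pm$ and the properties we used are unchanged when we exchange $S$ with $\bar S$, $T$ with $\bar T$, and $v$ with $w$. So, with $d=g'(w_B,x_D)$, there are also bits $\tilde b,\tilde c$ of order 4 on $B,C$ with $y=\tilde cd$ and $y'=\tilde bd$. By averaging, we can fix $v^\pm,w^\pm$ so that
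$$f=ab=\tilde cd,\qquad f'=ac=\tilde bd\tag{8}$$
outside a set of negligible measure under $\mu$, and hence under $Q$.

*Step 4: matching the bits.* Multiplying the identities in (8) gives $b\tilde b=c\tilde c$. The blocks $B$ and $C$ lie on opposite sides of both splits. By (5), $c\tilde c$ is negligibly close both to a member of $\{\pm1,\pm f\}$ and to a member of $\{\pm1,\pm f'\}$. By (6), $\operatorname{dist}_\mu(f',f)>\theta/2$, so the second member is a constant. Multiplying $d$ by this constant gives $f=cd$.

Finally, redrawing $S$ leaves $c$ fixed and changes $f'=ac$ with probability above $\theta$. By (6), $\operatorname{dist}_\mu(a,f)$ is at least $\theta/2$ minus a negligible amount. Redrawing $\bar S$ gives the same bound for $c$. Passing to $Q$ costs $\eta$. □

For the sampling step, fix a partition $S_1,\dots,S_k$ with $k\in\{2,3\}$ and disjoint events $E_+,E_-$. For nonnegative measures, define
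$$\Gamma\lambda=\lambda(\mathcal X)^{1-k}\bigotimes_i\lambda_{S_i},\qquad\Pi\nu=\Gamma(\nu|_{E_+})+\Gamma(\nu|_{E_-}),$$
with $\Gamma0=0$. Let $\|\nu\|=\sup_\psi|\nu\psi|$. Here $\psi$ ranges either over all indicators or, for measures on $\Omega$, over the tests of a given order. In both cases
$$\|\Gamma\lambda-\Gamma\lambda'\|\le5\|\lambda-\lambda'\|.\tag{9}$$
To see this, differentiate along the segment from $\lambda$ to $\lambda'$. The derivative has $k$ terms, each a marginal of $\lambda'-\lambda$ tensored with a probability measure. The remaining term is $(1-k)(\lambda'-\lambda)(\mathcal X)$ times a probability measure.

**Lemma 6.** *Let $\mathcal H$ be finite and $\beta\in(0,1]$. Let $Q$ be the empirical distribution of $n$ samples from $P$, and let $\Omega$ be the product of the sets of observed feature values. Suppose*
$$n\ge L\beta^{-2}\big(\ln|\mathcal H|+p\ln(p/\beta)+\ln(1/\delta)\big).$$
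*Then, with probability at least $1-\delta/3$,*
$$|Q\psi-P\psi|\le\beta,\qquad|(\Pi Q)\psi-(\Pi P)\psi|\le\beta.$$
*These bounds hold simultaneously for all tests $\psi$ of order 20, all partitions, and all events $E_y=\{h_1=h_2=h_3=y\}$ with $h_i\in\mathcal H$.*

*Proof.* First fix $\Pi$ and an indicator $\psi$. Given which samples fall in $E_y$, those $n_y$ samples are independent with law $P(\cdot\mid E_y)$. The quantity $\Gamma(Q|_{E_y})\psi$ is $n_y/n$ times an average over $k$-tuples of them. At most a fraction $3/n_y$ of the tuples repeat an index. Hence $(\Pi Q)\psi$ has bias at most $6/n$.

By (9), changing one sample changes $(\Pi Q)\psi$ by at most $10/n$. McDiarmid's inequality [14] bounds the probability of a deviation $t$ from the mean by $2e^{-nt^2/50}$. The same bound holds for $Q\psi$.

A restriction is specified by a member of $\mathcal H$ and, for each feature, either a sample index or the instruction to leave it variable. So there are at most $L(|\mathcal H|(n+1)^p)^{20}$ specifications of tests, and each uses at most $20p$ samples. Condition on these samples and replace them in $Q$ by fresh ones. This changes the two quantities by at most $200p/n$ and makes the preceding bounds applicable. A union bound over the specifications and the at most $2\cdot3^p|\mathcal H|^3$ choices of $\Pi$ completes the proof. □

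*Proof of Theorem 1.* For part 1, take $\Omega=\mathcal X$, $Q=P$, $\eta=0$, and let $\mathcal H$ contain all bits. Take finitely many distinct prime labels, each with noncomposite views. They give models with $\mu=P$, which are separated when $\varepsilon$ is small. If one crossed another, Lemma 5 with $\xi=0$ would give a regrouping of positive size and zero defect. So Lemma 3 applies, and there are at most $2p$ of them.

For part 2, we have $Y=ab=cd$ and $Y':=ac=bd$. The sides $A\cup B$ and $C\cup D$ are independent given $Y$. The sides $A\cup C$ and $B\cup D$ are independent given $Y'$. Since the size is positive, $(a,b)$ takes two values in some class of $Y$, and so does $(c,d)$. There are two cases.

Suppose both pairs take two values in the same class. Then $(a,c)$ and $(b,d)$ each take all four values. By the second independence, all eight patterns with $abcd=1$ occur. By the first independence, the logarithm of their probability lies in the span of $1,a,b,c,d,ab$. By the second, it lies in the span of $1,a,b,c,d,ac$. These seven functions are distinct characters of the group $\{abcd=1\}$, hence linearly independent. So the logarithm lies in the span of $1,a,b,c,d$, which is the parity model.

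Otherwise, $(a,b)$ takes two values in one class, where $(c,d)$ has a fixed value $(c_0,d_0)$. In the other class $(c,d)$ takes two values, and $(a,b)$ has a fixed value $(a_0,b_0)$. The four patterns are the neighbors of $(a_0,b_0,c_0,d_0)$, which is the one-hot model.

Conditioning on a pattern preserves both independences, so the four blocks are then mutually independent. The law of $x_A$ is the same for two patterns that share $(a,b)$, and for two patterns that share $(a,c)$. In both models such steps connect all patterns with a given value of $a$. So this law depends only on $a$. The other blocks are symmetric.

For part 3, use induction on $|S|$. If $Y$ is not prime, its views are composite and $Y=ab$. By part 2 and the identity $a=bcd$, the bit $a$ is a two-view label with views $(A,\bar A)$. Likewise $b$ has views $(B,\bar B)$. Both $A$ and $B$ are nonempty proper subsets of $S$, so the induction hypothesis applies. □

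*Proof of Theorem 2.* It suffices to prove (4) with $4\varepsilon$ in place of $\varepsilon$. Put $\eta=40\beta$. Choose the exponent in $\beta$ so large that the quantity $\xi$ of Lemma 5 satisfies $\eta\le\xi\le\zeta\theta/200$. The learner works as follows.

1. Take $M=M(\beta,\delta/9)$ unlabeled samples. Run the base learner for every set $S$ and every labeling of these samples. Let $\mathcal H$ consist of the outputs and the $\pm1$-valued indicators of the events in $\mathcal T$.
2. Form $Q$ and $\Omega$ from the remaining unlabeled samples.
3. Among the models that no model crosses, choose a maximal separated family. List their bits $f$, the negatives of these bits, and the two constants.
4. Return a member of the list with the fewest errors on the labeled sample.

By Lemma 3, the list has at most $4p+2$ members. We have $\ln|\mathcal H|\le M+p+\ln(1+|\mathcal T|)$, so (3) leaves enough samples for Lemma 6. The true labeling is among those tried in step 1. Hence, with probability at least $1-2\delta/3$, the conclusion of Lemma 6 holds and $\mathcal H$ contains a bit $h_i$ with $\operatorname{err}(h_i)\le\beta$ on each true view. Assume this from now on.

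*The true views give a model.* Define $\Pi$ from the true views and the events $E_y=\{\text{all }h_i=y\}$. With the events $\{Y=y\}$ instead, $\Pi$ would fix $P$. So (9) gives $\|\Pi P-P\|\le30\beta$. Therefore $\Pi Q$ is within $32\beta$ of $Q$ on tests, and its mass is at least $1-4\beta$. Let $\mu$ be its normalization. Then $\mathsf M=(S,h_1,h_2,\mu)$ is a model, where $S$ is the first view.

*This model is not crossed.* With three views, this is part 2 of Lemma 5. With two rigid views, suppose that $(T,f',g',\mu')$ crosses $\mathsf M$. Part 1 of Lemma 5 gives a regrouping. By Lemma 6, its size under $P$ is at least $\theta/2-\xi-2\eta\ge\theta/4$. The first two terms of its defect are each at most $\xi+2\eta$.

For the last term, note that $\mu'=(\mu')^{T,f'}$. On an event of $\mathcal T$, consecutive measures in the sequence
$$P,\quad Q,\quad\mu',\quad Q^{T,f'},\quad P^{T,f'},\quad P^{T,ac}$$
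differ by at most $\eta$, $\eta$, $10\eta$, $\eta$ and $10(\xi+\eta)$, by Lemma 6 and (9). The defect is thus at most $40\xi\le\zeta\theta/5$. This contradicts rigidity.

*Selection.* By maximality, $h_1$ is within $Q$-distance $\varepsilon$ of some member of the list. That member has error at most $\varepsilon+2\beta\le2\varepsilon$. By the multiplicative Chernoff bounds and a union bound, with probability at least $1-\delta/3$ the output has error at most twice the best error in the list plus $L\ln(p/\delta)/m$. □

*Proof of Corollary 1.* Let the base learner return the sign of any $F$ that has norm at most $R$ for some $K\in\mathcal K_S$ and margin at least 1 on the sample. If there is none, let it return a constant. As in [7], the reproducing property and Jensen's inequality give
$$E_\sigma\sup_{K,F}\frac1n\sum_i\sigma_iF(x^i)\le R\sqrt{\frac{2\,\mathcal U_n(\mathcal K_S)+\kappa^2}{n}}.$$
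On a true view, the Rademacher margin bound [15] then gives, with probability at least $1-\delta$, error at most
$$2R\sqrt{\frac{2U\ln(en)+\kappa^2}{n}}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
So $M(\beta,\delta)$ is polynomial in $R,U,\kappa,1/\beta$ and $\ln(1/\delta)$. Apply Theorem 2. □

*Proof of Corollary 2.* By Theorem 1, there are at most $2(2ep/r)^r$ signed products of at most $r$ primes, and the output is one of them. A product with error above $t$ fits the sample with probability at most $e^{-mt}$. Take a union bound. □

*Proof of Theorem 3.* Suppose that $k$ points have mass $1/(2m)$ each and receive independent random labels. Each point is absent from the labeled sample with probability at least $1/2$. So every learner has expected error at least $k/(8m)$ for some labeling. We place the remaining mass equally on two further points with fixed labels $+1$ and $-1$.

For part 1, let each of the $2^k$ labelings appear twice as a feature, and make any remaining features constant. One copy of the true labeling forms the first view, and all other features form the second. The first view is a function of the label. Hence the views are conditionally independent, and every regrouping has size zero.

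For part 2, take $k=p-2$, and let the $p$ points be the standard basis vectors of $\mathbb R^p$. If $S$ indexes the positive points, then
$$Y=2\sum_{j\in S}x_j-1=1-2\sum_{j\notin S}x_j.$$
In each class one side of the split is zero, so $(S,\bar S)$ are views.

For part 3, let $P$ be uniform on $\{x\in\{\pm1\}^p:\prod_jx_j=1\}$. Each $\prod_{j\in S}x_j$ with $|S|=r$ has views $(S,\bar S)$. Each $x_j$ is prime, because every regrouping of its one-feature view has size zero. The $\binom pr$ labels are at mutual distance $1/2$. For fixed inputs and fixed internal randomness, a learner has at most $2^m$ possible outputs, and each has error below $1/4$ for at most one label. Its average success probability is therefore at most $2^m/\binom pr$. □

## 6. Discussion

We compare the results with the bounds of Section 3.

(1) *Multiple kernel learning.* In (2) and in the bound of [6], the norm and the Rademacher chaos complexity are paid for with labeled samples. In Corollary 1 they appear only in the number of unlabeled samples, and both views may draw on the same collection of kernel classes. The bounds of [6, 7] hold for every distribution, whereas ours use Definitions 1 and 3. Agreement alone could not give (4). If every feature occurs twice, every classifier agrees perfectly with its copy on the other half. This is why our learner also tests independence.

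(2) *Two-view learning.* Applying the known-views result of [2] to every split gives $O(2^p)$ candidates and error of order $p/m$. Theorem 3 shows that this is optimal over all two-view labels. For rigid views, Theorem 2 reduces the list to $4p+2$ candidates and attains the optimal order $\ln p/m$. When $P$ is known, Corollary 2 covers the cases in between, at a cost of about $\ln p$ per prime factor.

(3) *Limitations.* Our learner searches exhaustively, and the exponent in (3) is large. The finite-sample theorem covers rigid views and three views, but not general products of $r$ primes. Noisy labels and more than two classes are not treated.

**Remark 3.** The features must be given. In part 2 of Theorem 3, rotate $\mathbb R^p$ so that the first axis points along the indicator vector of $S$. The first coordinate and the remaining ones are then rigid views for $Y$. So rigid views hidden by an unknown rotation can still require order $p/\varepsilon$ labels.

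## 7. Conclusion

We have studied the cost of not knowing the split for binary labels with two sufficient, conditionally independent views. Every such label is an exclusive-or of labels from a set of at most $2p$ primes, and every nonprime label arises from a parity or one-hot model. For rigid views, unlabeled data reduce the problem to a choice among $O(p)$ classifiers, for any base learner. In kernel learning with a margin, the cost of the kernel class then moves entirely to the unlabeled sample.
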